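# Asymptotic Sufficiency of Tyler's Estimate for Structured Shape Matrices: Algorithm and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Many robust estimators of a structured covariance matrix first reduce the $N$ observations to Tyler's $m\times m$ estimate, and then fit the structure to that matrix. We study when this reduction loses information, for Complex Angular Elliptical observations whose dimension $m$ may grow with $N$ while $m/N$ stays bounded away from one. We prove that Tyler's estimate is asymptotically sufficient, in Le Cam's sense, for every structure of effective dimension $o(m^2)$. This covers every convex structure with $o(m^2)$ parameters, whatever its conditioning, and $N$ may be proportional to $m$. The proof gives an algorithm that uses Tyler's estimate alone to synthesize a sample whose law approaches that of the data in total variation. If $m^2=o(N)$, sufficiency holds without any structure. Both conditions are sharp: if $N=O(m^2)$, sufficiency fails for the unstructured model, and for certain linear structures with an arbitrarily small fixed fraction of the $m^2$ parameters.

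**Index Terms**—Tyler's M-estimator, structured covariance matrix, approximate sufficiency, Le Cam deficiency, large dimension.

## I. INTRODUCTION

For centered Gaussian data, the Sample Covariance Matrix (SCM) is a sufficient statistic. A method such as COMET [1], which fits a structure to the SCM, therefore starts from all the information in the sample. For heavy-tailed elliptical data [2], one usually normalizes the observations, which makes them Complex Angular Elliptical (CAE), and replaces the SCM by Tyler's estimate [3].

Mériaux et al. [4] combined these two ideas in RCOMET. They proved that it attains the Cramér-Rao bound for convex structures when $m$ is fixed and $N\to\infty$, using the fact that Tyler's estimate then fluctuates like a Wishart matrix [5]. Competing methods [6], [7] go back to the individual observations at a higher cost, and the simulations of [4] show one of them ahead of RCOMET for small $N$. This raises a question common to all two-step methods: when $N$ is not large compared with $m$, does the sample hold information that Tyler's estimate has discarded?

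For fixed $m$ and $N\to\infty$, the answer is no by classical likelihood theory [8], [9]. For growing $m$, norm bounds compare Tyler's estimate with its linearization [10], with the SCM [11], and with the true matrix [12], the optimal order being obtained in [13]. Such bounds do not settle the question. The squared relative Frobenius distance from Tyler's estimate to the Gaussian SCM turns out to be about $m/(N-m)$, whereas $N$ observations resolve squared distances of order $1/N$. To our knowledge, no sufficiency result is available when $m$ grows.

We treat all decision problems with bounded loss at once. Assume that $m/N$ stays bounded away from one.

- Tyler's estimate is asymptotically sufficient for every structure, convex or not, of effective dimension $o(m^2)$.
- It is asymptotically sufficient for the unstructured model if and only if $m^2=o(N)$.
- When $N=O(m^2)$, the condition $o(m^2)$ cannot be relaxed to any fixed fraction of $m^2$.

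Several of our tools have precedents. The linearization of Tyler's equation follows the idea of [10]. The second moment method and the quadratic U-statistic come from covariance testing [14], [15]. Correcting one part of a sample with an estimate built on another is akin to sample amplification [16]. Conditioning on the configuration is classical in transformation models [17].

Section II defines sufficiency and the effective dimension. Section III gives the algorithm and the theorems, Section IV applies them to usual structures, and Section V concludes. The proofs are in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $|A|$ for the determinant, and $\langle A,B\rangle=\mathrm{Tr}(AB)$ for Hermitian matrices. The symbols $O_P$ and $o_P$, applied to matrices, refer to the Frobenius norm. The Hilbert-Schmidt norm of a linear map on matrices is $\|\cdot\|_{HS}$, and TV is the total variation distance between laws. The law of the SCM of $n$ independent $\mathbb{CN}(0,\Sigma)$ vectors is $\mathcal W(n,\Sigma)$. A Haar $m\times n$ matrix is uniformly distributed among matrices with orthonormal rows.

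## II. PROBLEM SETUP

Let $Y=(y_1,\dots,y_N)$ be i.i.d. unit vectors of $\mathbb C^m$ with CAE density

$$p(y\mid R)\propto |R|^{-1}(y^HR^{-1}y)^{-m}.$$

The shape matrix $R$ belongs to a known set $\mathscr S$ of positive definite matrices of trace $m$, called the structure. Throughout, $m$ and $\mathscr S$ may depend on $N$, we put $c=m/N$, and we assume

$$N\to\infty,\qquad 2\le m\le(1-\eta)N\quad\text{for a fixed }\eta>0. \tag{A}$$

Tyler's estimate $\widehat R$ is the solution of

$$\widehat R=\frac mN\sum_{n=1}^N\frac{y_ny_n^H}{y_n^H\widehat R^{-1}y_n},\qquad \mathrm{Tr}\,\widehat R=m .$$

It exists and is unique almost surely, and it is equivariant up to scale under invertible linear maps [2].

The deficiency of Tyler's estimate [8] is

$$\delta_N(\mathscr S)=\inf\ \sup_{R\in\mathscr S}\ \mathrm{TV}(Y',Y).$$

The infimum is over all randomized rules that produce a sample $Y'$ from $\widehat R$. A rule may use $\mathscr S$ but not $R$. We call $\widehat R$ *asymptotically sufficient* if $\delta_N(\mathscr S)\to0$. In that case any estimator, test or detector can be run on $Y'$ instead of $Y$. For every loss with values in $[0,1]$, its risk changes by $o(1)$, uniformly in the procedure and in $R$.

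To measure the size of a structure, let $\mathcal D(R)$ be the set of nonzero matrices $\alpha R^{-1/2}R'R^{-1/2}-I$, with $\alpha>0$ and $R'\in\mathscr S$, rescaled to unit Frobenius norm. Let $\mathcal G$ be a standard Gaussian element of the space of Hermitian matrices. The *effective dimension* is

$$P=P(\mathscr S)=\sup_{R\in\mathscr S}\Big(\mathbb E\sup_{D\in\mathcal D(R)}|\langle D,\mathcal G\rangle|\Big)^2 .$$

We always have $2/\pi\le P\le\dim\operatorname{span}\mathscr S\le m^2$. In particular, a convex structure with $d$ real parameters has $P\le d+1$, and $P=o(m^2)$ implies $m\to\infty$.

## III. SUFFICIENCY OF TYLER'S ESTIMATE

### A. Tyler's estimate as a perturbed Wishart matrix

We may write $y_n=x_n/\|x_n\|$, where $x_n=R^{1/2}g_n$ and the $g_n$ are i.i.d. $\mathbb{CN}(0,I)$. Let $S_0$ be the SCM of the $g_n$, and let $V=(NS_0)^{-1/2}[g_1,\dots,g_N]$. Let $T=I+\Delta$ be Tyler's estimate of the columns of $V$, so that $\mathrm{Tr}\,\Delta=0$. Put

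$$\widetilde R_0=S_0^{1/2}TS_0^{1/2},\qquad \widetilde R=R^{1/2}\widetilde R_0R^{1/2},\qquad \widetilde T=\widetilde R_0^{1/2}S_0^{-1}\widetilde R_0^{1/2}.$$

**Lemma 1.** $\widehat R$ is proportional to $\widetilde R$. The matrix $\widetilde T$ has the eigenvalues of $T$ and a unitarily invariant law. Given $\widetilde T$, we have $\widetilde R_0\sim\mathcal W(N,\widetilde T)$.

**Lemma 2.** Assume (A) and $m\to\infty$. Then

$$\|\Delta\|_F^2=(1+o_P(1))\frac m{N-m},\qquad \|\Delta\|=o_P(\sqrt c). \tag{1}$$

If moreover $c\to0$, then

$$\Delta=\sum_n\xi_nw_n^0+o_P(\sqrt c),\qquad \xi_n=\frac{m-\|g_n\|^2}N,\quad w_n^0=\frac{g_ng_n^H}{\|g_n\|^2}-\frac Im. \tag{2}$$

*Proof:* See Appendix A. ∎

Thus $\widehat R$ is, up to scale, the SCM of $N$ Gaussian vectors that share a small random error in their covariance. This error cannot be estimated consistently. Its main effect is a weak dependence between the vectors, and a rough estimate of $R$ is enough to remove that dependence.

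### B. The synthesis algorithm

The rough estimate comes from the COMET criterion. Given $S\succ0$, let $\widehat A$ minimize

$$\mathrm{Tr}\big((S-A)S^{-1}(S-A)S^{-1}\big) \tag{3}$$

over the closure of $\{\alpha R':\alpha>0,\ R'\in\mathscr S\}$. The minimizer is chosen measurably and homogeneously in $S$. With $f(t)=1/\max(t,\eta^2/100)$, define

$$\Omega'=S^{-1/2}f(S^{-1/2}\widehat AS^{-1/2})S^{-1/2},\qquad \widehat\Omega(S)=\frac{m\,\Omega'}{\mathrm{Tr}(\Omega'S)} .$$

**Lemma 3.** Assume (A) and $P=o(m^2)$. Let $S\sim\mathcal W(n,R)$, where $N/2\le n\le N$ and $m\le(1-\eta/2)n$. Uniformly in $R\in\mathscr S$, the matrix $R^{1/2}\widehat\Omega(S)R^{1/2}-I$ has Frobenius norm $O_P(\sqrt{P/N})$ and operator norm $O_P(1)$.

*Proof:* See Appendix A. ∎

The algorithm takes $\widehat R$ and an integer $J\ge2/\eta$ as input.

1. Draw an independent Haar $m\times N$ matrix $V'$. Split the columns of $\sqrt N\,\widehat R^{1/2}V'$ into blocks $X_1,\dots,X_J$, whose sizes $n_j$ are within one of $N/J$. Put $N_j=\sum_{i>j}n_i$.
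2. For $j=1,\dots,J-1$, let $W_j=\sum_{i>j}X_iX_i^H$. Let $\widehat\Omega_j$ be $\widehat\Omega$ applied to the SCM of all current blocks except $X_j$. Update
$$X_j\leftarrow\Big(I-\frac{W_j\widehat\Omega_j-N_jI}{2m(N-m)}\Big)X_j. \tag{4}$$
3. Return $\widehat X=[X_1,\dots,X_J]$, and take its normalized columns as $Y'$.

### C. Sufficiency and its thresholds

**Theorem 1.** Assume (A) and $P(\mathscr S)=o(m^2)$. Let $X$ have $N$ i.i.d. $\mathbb{CN}(0,R)$ columns. For each fixed $J\ge2/\eta$,

$$\limsup_{N\to\infty}\ \sup_{R\in\mathscr S}\ \mathrm{TV}\Big(\frac{\widehat X}{\|\widehat X\|_F},\frac X{\|X\|_F}\Big)\le\frac{C_\eta}{\sqrt J},$$

where $C_\eta$ depends only on $\eta$. Consequently $\delta_N(\mathscr S)\to0$.

*Proof:* See Appendix B. ∎

**Theorem 2.** Assume (A) and $m^2=o(N)$. Then $\delta_N(\mathscr S)\to0$ for every structure, including the set of all shape matrices.

*Proof:* See Appendix C. ∎

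For $k\le m$, let $\mathscr S_k$ be the set of shape matrices proportional to $\mathrm{diag}(R_1,I_{m-k})$, where $R_1\succ0$ is an arbitrary $k\times k$ matrix. This is a linear structure with $P\le k^2+1$, and $\mathscr S_m$ is the unstructured model.

**Theorem 3.** Assume (A), $N=O(m^2)$ and $\liminf k/m>0$. Then $\liminf\delta_N(\mathscr S_k)>0$.

*Proof:* See Appendix D. ∎

**Corollary 1.** Assume (A), and let $1\le P_N\le m^2$. Tyler's estimate is asymptotically sufficient for all structures of effective dimension at most $P_N$ if and only if

$$\min\big(P_N/m^2,\ m^2/N\big)\to0 .$$

*Proof:* If the minimum tends to zero, apply Theorem 1 or 2 along subsequences. Otherwise both ratios are bounded below along a subsequence, and Theorem 3 applies with $k=\lfloor\sqrt{P_N-1}\rfloor$. ∎

## IV. APPLICATION TO USUAL STRUCTURES

### A. Toeplitz and other linear structures

The Hermitian Toeplitz structure studied in [4] has $P\le2m-1$. Theorem 1 applies if $m\to\infty$, and Theorem 2 applies if $m$ is bounded. Tyler's estimate is therefore asymptotically sufficient under (A) alone, uniformly over all positive definite Toeplitz shapes. In particular, the outputs of the methods of [6], [7], and the exact constrained maximum likelihood estimate, can be reproduced in law from $\widehat R$, up to a vanishing error. Theorem 1 also covers banded matrices of bandwidth $o(m)$.

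For a linear structure, (3) may be minimized over the whole span, as in the closed form of [4]. The proof of Lemma 3 is unchanged, with $P$ replaced by the dimension of the span. The only optimizations in the algorithm are then $J-1$ weighted least squares fits.

### B. Non-convex structures

Suppose that $R$ has at most $s$ nonzero entries, in unknown positions. Then $\mathcal D(R)$ is covered by at most $(em^2/s)^s$ subspaces of dimension at most $s+1$. Gaussian concentration gives $P\le Cs\log(em^2/s)$, so Theorem 1 applies whenever $s=o(m^2)$.

Suppose next that $R$ is proportional to the identity plus a matrix of rank at most $r$, with $1\le r\le m/4$. Each element of $\mathcal D(R)$ has the form $tI+K$, with $K$ of rank at most $2r$. At least $m/2$ of its eigenvalues equal $t$, so $|t|\le\sqrt{2/m}$ and $\|K\|_F\le3$. Since $\mathbb E\|\mathcal G\|\le C\sqrt m$, we get $P\le Crm$. Theorem 1 applies whenever $r=o(m)$.

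## V. CONCLUSION

For CAE data with $m/N$ bounded away from one, reducing the sample to Tyler's estimate is asymptotically lossless when the structure has effective dimension $o(m^2)$, or when $m^2=o(N)$. Outside these two regimes, a loss occurs for some linear structures. These results concern the information in Tyler's estimate, and do not assert that RCOMET itself remains efficient in large dimension. The case $m/N\to1$ is not treated.

## APPENDIX A
## PROOFS OF THE LEMMAS

In all the appendices we argue along subsequences. We may thus assume $c\to c_\infty\le1-\eta$, and obtain uniformity by letting $R$ be an arbitrary sequence. Constants $C$ do not depend on $N$. We use the following standard facts.

**(F1)** If $S\sim\mathcal W(n,I)$, $m\to\infty$ and $m/n\to\gamma<1$, the extreme eigenvalues of $S$ tend in probability to $(1\pm\sqrt\gamma)^2$, and $\|S-I\|=O_P(\sqrt{m/n})$ [18], [19].

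**(F2)** If $U$ is a Haar $m\times m$ unitary and $h$ is $L$-Lipschitz for the Frobenius norm, then $\mathbb P(|h(U)-\mathbb Eh(U)|>t)\le2e^{-mt^2/(CL^2)}$ [20].

**(F3)** Let $K,F$ be traceless Hermitian matrices and $u$ a uniform unit vector. Then

$$\mathbb E\langle K,UFU^H\rangle^2=\frac{\|K\|_F^2\|F\|_F^2}{m^2-1},\quad \mathbb E(u^HKu)^2=\frac{\|K\|_F^2}{m(m+1)},\quad \mathbb E(u^HKu)^4\le\frac{C\|K\|_F^4}{m^4}.$$

For unit vectors $u_1,\dots,u_N$, put

$$w_n=u_nu_n^H-\frac Im,\quad G=c\sum_nw_n,\quad \Phi(K)=c\sum_n\langle w_n,K\rangle w_n,\quad \Gamma_{nl}=\langle w_n,w_l\rangle .$$

The map $\Phi$ acts on traceless Hermitian matrices, and $\|\Phi\|=c\|\Gamma\|$. A superscript $0$ refers to the independent uniform vectors $u_n^0=g_n/\|g_n\|$.

### Proof of Lemma 1

The matrix $V$ is Haar and independent of $S_0$. Hence $T$ is unitarily invariant and independent of $S_0$. Equivariance gives $\widehat R\propto\widetilde R$.

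Let $Z=S_0^{1/2}U$, with $U$ an independent Haar unitary. Then $(S_0,\widetilde R_0)$ has the law of $(ZZ^H,ZTZ^H)$. The law of $Z$ is invariant under unitary multiplication on either side, and $Z^HZ\sim\mathcal W(N,I)$.

In the polar decomposition $ZT^{1/2}=OM^{1/2}$, the factor $O$ is therefore Haar and independent of $(M,T)$, and $M\sim\mathcal W(N,T)$ given $T$. In this representation, $(\widetilde R_0,\widetilde T)$ becomes $(OMO^H,OTO^H)$, which has the law of $(M,T)$. ∎

### A deterministic linearization

**Lemma 4.** Consider a sequence of families $(u_n)$ with a unique Tyler estimate and $\limsup\|\Phi\|<1$. Suppose that $A=(\mathrm{Id}-\Phi)^{-1}G$ satisfies $\|A\|\to0$ and $\|A\|_F=O(1)$. Then Tyler's estimate is within $O(\|A\|\|A\|_F)$ of $I+A$ in Frobenius norm.

*Proof:* For traceless Hermitian $H$ with $\|H\|<1/2$, let $F(H)$ be the traceless part of

$$c\sum_n\frac{u_nu_n^H}{1-u_n^HHu_n}-(I-H)^{-1}.$$

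This matrix is orthogonal to $I-H$. So it vanishes if $F(H)=0$, and $(I-H)^{-1}$ is then proportional to Tyler's estimate.

The derivative of $F$ at $H$ differs from $\Phi-\mathrm{Id}$ by $O(\|H\|)$. Thus $F(H)=G-(\mathrm{Id}-\Phi)H+r(H)$, where $\|r(A)\|_F=O(\|A\|\|A\|_F)$. Moreover, $r$ has Lipschitz constant $o(1)$ on the Frobenius ball with center $A$ and radius $C\|A\|\|A\|_F$. For $C$ large enough, $H\mapsto A+(\mathrm{Id}-\Phi)^{-1}r(H)$ is a contraction of this ball. Expanding $(I-H)^{-1}$ at the fixed point and normalizing the trace gives the result. ∎

### Proof of Lemma 2 when $c_\infty=0$

We apply Lemma 4 to $u_n\propto S_0^{-1/2}u_n^0$. Here $\|S_0-I\|=o_P(1)$.

*The map $\Phi$.* Let $\Gamma'$ be the off-diagonal part of $\Gamma^0$. By (F3), $\mathbb E[\Gamma^0_{13}\Gamma^0_{32}\mid u^0_1,u^0_2]=\Gamma^0_{12}/(m(m+1))$. Summing over closed walks of length four gives

$$c^4\,\mathbb E\,\mathrm{Tr}\,\Gamma'^4\le c^4(N^4m^{-6}+CN^3m^{-4})\to0 .$$

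Hence $\|\Phi^0\|\le c+o_P(1)=o_P(1)$.

For traceless $K$, the matrix $K'=S_0^{-1/2}KS_0^{-1/2}$ satisfies $|\mathrm{Tr}K'|\le\|S_0^{-1}-I\|_F\|K\|_F=o_P(\sqrt m)\|K\|_F$. Uniformly in $K$,

$$\langle K,\Phi K\rangle\le(2+o_P(1))\big(\|\Phi^0\|\|K'\|_F^2+(\mathrm{Tr}K')^2/m\big).$$

Thus $\|\Phi\|=o_P(1)$.

*The matrix $G$.* We have

$$G=S_0^{-1/2}\Big(\sum_n(\xi_n+\zeta_n)u_n^0u_n^{0H}\Big)S_0^{-1/2},\qquad \zeta_n=\frac c{u_n^{0H}S_0^{-1}u_n^0}-c .$$

By the Sherman-Morrison formula, $N/(u_n^{0H}S_0^{-1}u_n^0)$ is the sum of $\|g_n\|^2$ and an independent Gamma$(N-m)$ variable. It is therefore Gamma$(N)$, and $\mathbb E\sum\zeta_n^2=c^2$. It follows that

$$\Big\|\sum\zeta_nw_n^0\Big\|_F^2\le\|\Gamma^0\|\sum\zeta_n^2=o_P(c).$$

Write the middle factor of $G$ as $G'+tI$, with $G'$ traceless. Since $\mathrm{Tr}\,G=0$, we have $|t|\,\mathrm{Tr}S_0^{-1}=|\langle S_0^{-1}-I,G'\rangle|$, so $tI=o_P(\|G'\|_F)$. With $G_*=\sum\xi_nw_n^0$, this gives $G=G_*+o_P(\|G_*\|_F+\sqrt c)$.

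The $\xi_n$ are centered and i.i.d., independent of the directions, with variance $c/N$ and bounded kurtosis. Given the directions, $\|G_*\|_F^2=\xi^T\Gamma^0\xi$ has mean $c(1-1/m)$ and variance at most $C(c/N)^2N\|\Gamma^0\|=o_P(c^2)$. Since $\mathbb E(w_n^0)^2\preceq I/m$, expanding the fourth power also gives $\mathbb E\,\mathrm{Tr}\,G_*^4\le Cc^2/m$. So $\|G_*\|=o_P(\sqrt c)$.

Lemma 4 yields $\Delta=G_*+o_P(\sqrt c)$, which proves (1) and (2). ∎

### Proof of Lemma 2 when $c_\infty>0$

Let $u_n$ be the directions of the columns of $V$. Put $\Pi=V^HV$, $h_n=\Pi_{nn}$, $d_n=c-h_n$ and $\sigma=c(1-c)$. Then $\sum d_n=0$ and $G=\sum d_nw_n$.

Each $h_n$ is Beta$(m,N-m)$, so $\mathbb E\|d\|^2=N\sigma/(N+1)$. By (F2) in dimension $N$, we have $\max|d_n|=o_P(1)$ and $\|d\|^2=\sigma+o_P(1)$, and all moments of $N|\Pi_{12}|^2$ are bounded.

Let $M$ have zero diagonal and off-diagonal entries $|\Pi_{nl}|^2-\sigma/N$. We claim that $\|M\|=o_P(1)$.

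The $(N-2)\times2$ matrix $(\Pi_{l1},\Pi_{l2})_{l\ge3}$ has a law invariant under left unitary multiplication. Its Gram matrix is $\sigma I_2+o_P(1)$, because $\Pi^2=\Pi$. It can therefore be represented as $\sqrt{\sigma/N}\,Z(I_2+o_P(1))$, with $Z$ standard Gaussian. By the law of large numbers,

$$N(M^2)_{12}=\frac1N\sum_{l\ge3}(N|\Pi_{l1}|^2-\sigma)(N|\Pi_{l2}|^2-\sigma)\to0$$

in probability, and in $L^2$ by the moment bounds. Also $\mathbb E(M^2)_{11}^2=O(N^{-2})$. Hence $\mathbb E\,\mathrm{Tr}M^4\to0$, which proves the claim.

Since $\Gamma_{nl}=|\Pi_{nl}|^2/(h_nh_l)-1/m$, we obtain $\|\Gamma-I+\mathbf 1\mathbf 1^T/N\|=o_P(1)$. Consequently

$$\|\Phi\|=c+o_P(1),\qquad \Phi G=cG+o_P(1),\qquad \|G\|_F^2=\sigma+o_P(1).$$

Finally $G=V\mathrm{diag}(d_n/h_n)V^H$, so $\|G\|=o_P(1)$. Lemma 4 gives $\Delta=G/(1-c)+o_P(1)$, and (1) follows. ∎

### Proof of Lemma 3

By equivariance we may take $R=I$, after transforming the structure accordingly. Put

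$$s=\mathrm{Tr}S^{-1}/\mathrm{Tr}S^{-2},\qquad F=S^{-1}-sS^{-2},\qquad H=\widehat A-sI.$$

Comparing (3) at $\widehat A$ and at $sI$ gives $\|S^{-1/2}HS^{-1/2}\|_F^2\le2\langle H,F\rangle$. Hence

$$\|H\|_F\le2\|S\|^2\sup_{D\in\mathcal D(R)}|\langle D,F\rangle| .$$

The matrix $F$ is traceless and unitarily invariant, and $\|F\|=O_P(\sqrt c)$ by (F1). Given its eigenvalues, (F2) shows that the centered process $\langle D,F\rangle$ has sub-Gaussian increments with parameter $C\|F\|\|D-D'\|_F/\sqrt m$. By Talagrand's comparison inequality [19, Sec. 8.6], its expected supremum is at most $C\|F\|/\sqrt m$ times that of the Gaussian process $\langle D,\mathcal G\rangle$. Thus $H=O_P(\sqrt{P/N})$.

By (F1), $sS^{-1}\succeq(\eta^2/100)I$ with probability tending to one, and then $f(sS^{-1})=S/s$. A Lipschitz scalar function is Lipschitz on Hermitian matrices for the Frobenius norm. So $s\Omega'-I=O_P(\sqrt{P/N})$. Also $\|\Omega'\|=O_P(1)$, since $f$ is bounded.

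Finally, $\mathrm{Tr}(s\Omega'S)/m=1+O_P(\sqrt{P/(mN)})$, so the normalization preserves both bounds. ∎

## APPENDIX B
## PROOF OF THEOREM 1

The update (4) commutes with a common scaling of the blocks, and with whitening. We may therefore take $R=I$ and start the algorithm from $\widetilde R_0$. By Lemma 1, its first step then produces i.i.d. $\mathbb{CN}(0,\widetilde T)$ columns, given $\widetilde T$.

Condition on an event of probability tending to one, depending only on the eigenvalues of $\widetilde T$, on which (1) holds with deterministic error terms. Let $\mathbb P_1$ be the resulting law of the columns, let $\mathbb P_0$ be the standard Gaussian law, and let $L=d\mathbb P_1/d\mathbb P_0$. Put $v_\infty=1/(2(1-c_\infty)^2)$.

### Step 1: a second moment bound

We show that

$$\limsup\mathbb E_0L^2\le e^{v_\infty}. \tag{5}$$

By convexity it suffices to treat $\widetilde T=I+U\Delta U^H$, with $U$ Haar and $\Delta$ deterministic and satisfying (1). A Gaussian integral gives

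$$\mathbb E_0L^2=\mathbb E_U|I-\Delta U\Delta U^H|^{-N}.$$

Let $s_\lambda$ denote the Schur polynomials, indexed by partitions with at most $m$ rows. We use the classical identities [21]

$$|I-M|^{-N}=\sum_\lambda s_\lambda(1^N)s_\lambda(M),\qquad \mathbb E_Us_\lambda(\Delta U\Delta U^H)=\frac{s_\lambda(\Delta)^2}{s_\lambda(1^m)},$$

together with the content formula for $s_\lambda(1^N)$. With $D=\Delta/\sqrt c$, they give

$$\mathbb E_0L^2=\sum_\lambda r_\lambda s_\lambda(D)^2,\qquad r_\lambda=\prod_{(i,j)\in\lambda}\frac{m(N+j-i)}{N(m+j-i)} .$$

For fixed $\lambda$, we have $r_\lambda\to1$. A column of height $h$ contributes at most $\prod_{t=0}^{h-1}m/(m-t)\le e^h$, so $r_\lambda\le e^{|\lambda|}$ for all $\lambda$.

Moreover $\mathrm{Tr}D=0$, $\|D\|\to0$ and $\mathrm{Tr}D^2\to1/(1-c_\infty)$. For each fixed $z>0$, Cauchy's identity gives

$$\sum_\lambda z^{|\lambda|}s_\lambda(D)^2=\exp\sum_{l\ge1}\frac{z^l(\mathrm{Tr}D^l)^2}l\to e^{z^2v_\infty}.$$

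Taking $z=1$ bounds the terms with $|\lambda|\le K$ by $e^{v_\infty}+o(1)$. Taking $z=2e$ bounds the others by $C2^{-K}$. Letting $K\to\infty$ proves (5).

### Step 2: a sequential model for $\mathbb P_1$

Put $b=1/(m(N-m))$ and $D_j=b(W_j-N_jI)$. For large $N$, $I+D_j$ is always positive definite. Let $\mathbb Q_1$ be the law obtained by drawing the blocks in the order $J,J-1,\dots,1$, block $j$ having conditionally i.i.d. $\mathbb{CN}(0,I+D_j)$ columns. Then $\log(d\mathbb Q_1/d\mathbb P_0)=\ell=\sum_{j<J}\ell_j$, where

$$\ell_j=-n_j\log|I+D_j|+\mathrm{Tr}\big(D_j(I+D_j)^{-1}X_jX_j^H\big).$$

Suppose that the columns are i.i.d. $\mathbb{CN}(0,I+\theta\Delta)$, where $\theta\in\{0,1\}$ and $\Delta$ is deterministic and satisfies (1). Then

$$\mathbb E\|W_j-N_jI\|_F^2=N_jm^2+\theta N_j^2\|\Delta\|_F^2\sim N_jm^2 .$$

The Gaussian Poincaré inequality bounds the variance of $\|W_j-N_jI\|_F$ by $CN$. Hence, in probability,

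$$\|D_j\|=O_P(1/m),\qquad n_j\|D_j\|_F^2\to v_j:=\frac{J-j}{J^2(1-c_\infty)^2}.$$

Similarly,

$$n_j\langle D_j,\Delta\rangle=n_jb\big(\theta N_j\|\Delta\|_F^2+O_P(\sqrt m)\big)\to\theta v_j .$$

Given the blocks $i>j$, the variable $\ell_j$ is a sum of $n_j$ i.i.d. Gaussian quadratic forms, which have bounded kurtosis. Its conditional mean is $-\frac12n_j\|D_j\|_F^2+\theta n_j\langle D_j,\Delta\rangle+o_P(1)$, and its conditional variance is $v_j+o_P(1)$. Applying Lyapunov's theorem block by block, the $\ell_j$ converge jointly to independent $\mathcal N((\theta-\frac12)v_j,v_j)$ variables.

Put $v=\sum v_j=(1-1/J)v_\infty$. We have shown that $\ell$ converges in law to $\mathcal N(-v/2,v)$ under $\mathbb P_0$, and to $\mathcal N(v/2,v)$ under $\mathbb P_1$.

Let $L'=\min(e^\ell,B)$. As $N\to\infty$ and then $B\to\infty$, both $\mathbb E_0LL'$ and $\mathbb E_0L'^2$ tend to $e^v$, while $\mathbb E_0(e^\ell-L')\to0$. Expanding $\mathbb E_0(L-L')^2$ and using (5) gives

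$$\limsup\mathrm{TV}(\mathbb P_1,\mathbb Q_1)\le(e^{v_\infty}-e^v)^{1/2}\le C_\eta/\sqrt J. \tag{6}$$

### Step 3: the updates

Let $\mathbb Q_j$ be the law under which the blocks $j,\dots,J$ are as in $\mathbb Q_1$, and the earlier blocks are independent standard Gaussian. Thus $\mathbb Q_J=\mathbb P_0$. By Step 2 and Le Cam's first lemma [9], each $\mathbb Q_j$ is contiguous to $\mathbb P_0$. So Lemma 3 applies to $\widehat\Omega_j$ under $\mathbb Q_j$.

Under $\mathbb Q_j$, given all other blocks, $X_j$ has i.i.d. $\mathbb{CN}(0,I+D_j)$ columns. The multiplier in (4) depends only on the other blocks. It equals $I-(D_j+D_j')/2$, where $D_j'=bW_j(\widehat\Omega_j-I)$. We have

$$\|D_j\|+\|D_j'\|=O_P(1/m),\qquad \|D_j\|_F=O_P(N^{-1/2}),\qquad \|D_j'\|_F=O_P\Big(\frac{\sqrt P}{m\sqrt N}\Big).$$

The first-order terms in $D_j$ cancel, so the conditional covariance after the update is $\Sigma=I+o_P(N^{-1/2})$. The conditional Kullback-Leibler divergence of the new block from the standard Gaussian law is at most $n_j\|\Sigma-I\|_F^2=o_P(1)$.

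Update $j$ therefore maps $\mathbb Q_j$ to within $o(1)$ of $\mathbb Q_{j+1}$ in total variation. Together with (6), this proves the bound. Normalizing the columns and letting $J\to\infty$ gives $\delta_N(\mathscr S)\to0$. ∎

## APPENDIX C
## PROOF OF THEOREM 2

The phases of the $y_n$ are uniform and independent of the lines they span, so we identify each vector with its line.

Let $U$ be an independent Haar unitary. Put $g=|\widehat R|^{-1/(2m)}\widehat R^{1/2}U$, and let $u_n$ be the direction of $g^{-1}y_n$. Then $\sum w_n=0$. By equivariance, the law of $u=(u_n)$ does not depend on $R$.

The synthesis rule draws an independent copy $u'$ of $u$, and returns the directions of the $gu_n'$. It suffices to prove that the law of $(g,u)$ approaches the product of its marginals. This distance does not depend on $R$, so we take $R=I$.

*The conditional law.* The measure $\prod_np(y_n\mid\widehat R(Y))\,dY$ is invariant under invertible linear maps. Adjoining $U$, it therefore factors, in the coordinates $(g,u)$, as Haar measure in $g$ times a measure in $u$. The density of the data with respect to it is $\prod_n\|gu_n\|^{-2m}$.

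Write $I+A=mg^Hg/\mathrm{Tr}(g^Hg)$. The invariant measure on shape matrices is $|I+A|^{-m}dA$. So $U$ is independent of $(A,u)$, and given $u$ the traceless matrix $A$ has density proportional to $e^{-\psi_u}$, where

$$\psi_u(A)=-(N-m)\log|I+A|+m\sum_n\log(1+\phi_n),\qquad \phi_n=\langle A,w_n\rangle .$$

*Typical configurations.* Put $\bar\Phi=\mathrm{Id}/(m+1)=\mathbb E\Phi^0$. By independence, both $\mathbb E\|G^0\|_F^2$ and $\mathbb E\|\Phi^0-\bar\Phi\|_{HS}^2$ are at most $m^2/N$. Lemma 4 then gives

$$\|A\|_F=\|\widehat R-I\|_F=O_P(m/\sqrt N). \tag{7}$$

The map $\Phi$ built on $u$ also satisfies $\|\Phi-\bar\Phi\|_{HS}=o_P(1)$. To see this, consider $\Psi^0=c\sum\langle u^0_nu_n^{0H},\cdot\rangle u^0_nu_n^{0H}$ on all Hermitian matrices. Its mean has Hilbert-Schmidt norm at most $\sqrt2$, so $\|\Psi^0\|_{HS}=O_P(1)$.

Up to the rotation $U$, passing from $u^0$ to $u$ reweights the terms of $\Psi^0$ by factors uniformly $1+o_P(1)$. It also composes $\Psi^0$ on both sides with a map within $o_P(1)$ of the identity. Both changes are $o_P(1)$ in Hilbert-Schmidt norm.

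*Comparison with a fixed law.* Fix $\omega>0$, and let $\mathcal B$ be the ball $\|A\|_F\le\omega m/\sqrt N$. Let $\mathbb Q$ be the unitarily invariant law on $\mathcal B$ with density proportional to $e^{-\psi}$, where

$$\psi(A)=-(N-m)\log|I+A|-\frac{N\|A\|_F^2}{2(m+1)} .$$

For typical $u$ we have $\|\Phi\|\le1/3+o(1)$, so the Hessian of $\psi_u$ is at least $N/2$ on $\mathcal B$. Let $\mathbb P_u$ be the conditional law of $A$ given $u$ and $A\in\mathcal B$. The logarithmic Sobolev inequality for strongly log-concave laws on convex sets [22] gives

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_u)\le N^{-1}\mathbb E_{\mathbb Q}\|\nabla(\psi_u-\psi)\|_F^2 .$$

Since $\sum w_n=0$,

$$\nabla(\psi_u-\psi)=-N(\Phi-\bar\Phi)A+m\sum_n\frac{\phi_n^2}{1+\phi_n}w_n .$$

By the invariance of $\mathbb Q$ and (F3),

$$\mathbb E_{\mathbb Q}\|(\Phi-\bar\Phi)A\|_F^2\le\frac{C\omega^2}N\|\Phi-\bar\Phi\|_{HS}^2,\qquad \mathbb E_{\mathbb Q}\Big(\sum\phi_n^2\Big)^2\le N\sum\mathbb E_{\mathbb Q}\phi_n^4\le C\omega^4 .$$

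Therefore

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_u)\le C\omega^2\|\Phi-\bar\Phi\|_{HS}^2+C\omega^4m^2/N=o_P(1).$$

The law $\mathbb Q$ does not depend on $u$. By (7), $\limsup\mathbb P(A\notin\mathcal B)\to0$ as $\omega\to\infty$. Pinsker's inequality completes the proof. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Suppose that $\delta_N(\mathscr S_k)\to0$ along a subsequence, on which $N/k^2\to\gamma\in[0,\infty)$. Note that $m\to\infty$. A genuine sample reveals directions in which $\Delta$ is unusually small. We show that a sample synthesized from $\widehat R$ cannot do so, and we build a test that detects the difference.

Put $\kappa=k^2/(m(N-m))$, which is of the same order as $c$.

### Step 1: a conjugate prior

Draw a $k\times k$ matrix $\Omega\sim\mathcal W(N,I)$, and let $R=\mathrm{diag}(\Omega^{-1},I)$. Its normalization does not affect $Y$. Let $S$ be the SCM of the Gaussian vectors $x=(x_n)$. Let $Y'$ be synthesized from $\widehat R$, so that

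$$\mathrm{TV}\big((\Omega,Y),(\Omega,Y')\big)\to0. \tag{8}$$

Write $M_{11}$ for the upper $k\times k$ block of $M$, and put $\Theta(M)=2(I+M_{11})^{-1}$. Given $(x,Y')$, we have $\Omega\sim\mathcal W(2N,\Theta(S))$.

Let $V''$ be an independent Haar $k\times2N$ matrix. The columns of $\sqrt{2N}\,\Omega^{1/2}V''$ can then be written $z_l=\Theta(S)^{1/2}e_l$, where $e=(e_l)$ is standard Gaussian and independent of $(x,Y')$.

For a sample $y\in\{Y,Y'\}$, let $M_y$ be its Tyler estimate, rescaled to have trace $\mathbb E\,\mathrm{Tr}S$. Define

$$E_y=M_y^{1/2}\begin{pmatrix}I_k\\0\end{pmatrix}(M_y)_{11}^{-1/2},\qquad B_y=\sqrt2\,(M_y)_{11}^{1/2}\big(I+(M_y)_{11}\big)^{-1},$$

$$H_y=B_y^{-1}\big(\Theta(S)-\Theta(M_y)\big)B_y^{-1}.$$

The matrix $E_y$ is an isometry. By (F1), (1) and (8), the spectra of $R$, $S$, $M_Y$ and $M_{Y'}$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

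Put $\widetilde\Delta=\widetilde R^{1/2}S^{-1}\widetilde R^{1/2}-I$. This is $\widetilde T-I$ conjugated by a unitary that depends only on $(R,\widetilde R_0)$.

We have $\mathrm{Tr}\widetilde R-\mathrm{Tr}S=O_P(\sqrt c)$ by (F3). Also $\mathrm{Tr}S-\mathbb E\,\mathrm{Tr}S=O_P(\sqrt c)$, by the variances of Wishart and inverse Wishart traces. Hence $\widetilde R=M_Y+o_P(\sqrt c)$. Expanding to first order with (1), we obtain

$$S=M_Y-M_Y^{1/2}\widetilde\Delta M_Y^{1/2}+o_P(\sqrt c),\qquad H_Y=\Lambda+o_P(\sqrt c), \tag{9}$$

where $\Lambda=E_Y^H\widetilde\Delta E_Y$.

### Step 2: the test statistic

Let $q_y$ be a self-adjoint map on $k\times k$ Hermitian matrices, determined by $y$, with $0\preceq q_y\preceq\mathrm{Id}$. Define

$$Z(y)=\frac1{2N(2N-1)}\sum_{l\ne l'}\langle K_l,q_yK_{l'}\rangle,\qquad K_l=B_y^{-1}\big(z_lz_l^H-\Theta(M_y)\big)B_y^{-1}.$$

This is a function of $(\Omega,V'',y)$. By (8), $\mathrm{TV}(Z(Y),Z(Y'))\to0$.

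Given $(x,Y')$, the $K_l$ are i.i.d., with mean $H_y$ and a bounded covariance operator. In the Hoeffding decomposition of $Z(y)$, the mean is $\langle H_y,q_yH_y\rangle$, the linear term is $O_P(\|H_y\|_F/\sqrt N)$, and the degenerate term is $O_P(k/N)$.

Take first $q_y=\mathrm{Id}$. Then $Z(Y)=O_P(c)$ by (9), hence $Z(Y')=O_P(c)$, and hence $H_{Y'}=O_P(\sqrt c)$. This has two consequences.

First, $(M_Y-M_{Y'})_{11}$ and $B_{Y'}^{-1}B_Y-I$ are $O_P(\sqrt c)$. Since $\|\Lambda\|=o_P(1)$, (9) gives

$$H_{Y'}=H_*+\Lambda+o_P(\sqrt c), \tag{10}$$

where $H_*=B_{Y'}^{-1}(\Theta(M_Y)-\Theta(M_{Y'}))B_{Y'}^{-1}$ depends only on $(\widehat R,Y')$.

Second, consider the degenerate term for a general $q_y$, as a form in the matrices $e_le_l^H-I$. Replacing $\Theta(S)$ by $\Theta(M_y)$ changes its kernel by $O_P(\sqrt{mc})$ in Hilbert-Schmidt norm, and its value by $o_P(c)$. So, for both samples,

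$$Z(y)=\langle H_y,q_yH_y\rangle+Z_0(y,e)+o_P(c), \tag{11}$$

where $Z_0(y,e)=O_P(c)$ is a function of $(y,e)$ alone. Since $e$ is independent of $(Y,Y')$, the laws of $Z_0(Y,e)$ and $Z_0(Y',e)$ are within $o(1)$ in total variation.

### Step 3: the genuine sample

We choose $q_y$ so that, along a subsequence and for some $\tau>1/2$,

$$\mathrm{Tr}\,q_Y=(\tau+o_P(1))k^2,\qquad \langle\Lambda,q_Y\Lambda\rangle=(1-\tau+o_P(1))\kappa. \tag{12}$$

Let $u_n$ be the direction of $M_y^{-1/2}y_n$.

If $\gamma=0$, let $q_y$ project onto the orthogonal complement of the $N$ matrices $E_y^Hu_nu_n^HE_y$. For $y=Y$, both $I$ and $M_Y^{-1/2}SM_Y^{-1/2}$ are linear combinations of the $u_nu_n^H$. By (9), $q_Y\Lambda=o_P(\sqrt c)$. Thus (12) holds with $\tau=1$.

If $\gamma>0$, put

$$v_n=E_y^Hw_nE_y,\qquad \Xi=\frac{m^2}N\sum_n\langle v_n,\cdot\rangle v_n,\qquad q_y=(\mathrm{Id}+\Xi)^{-1}.$$

Here $c\to0$, and $R$, $S$ and $M_Y$ tend to $I$ in operator norm. For $y=Y$, this gives $\widetilde\Delta=\Delta+o_P(\sqrt c)$ and $\max_n\|v_n-v_n^0\|_F=o_P(1)$, where $v_n^0=(w_n^0)_{11}$. Since $\xi$ is independent of $(\Omega,Y)$, (2) yields $\Lambda=\sum\xi_nv_n+o_P(\sqrt c)$.

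The matrix $(\langle v_n,q_Yv_l\rangle)$ has norm at most $N/m^2$ and trace $(N/m^2)(k^2-\mathrm{Tr}\,q_Y)$. Computing the conditional mean and variance of the quadratic form in $\xi$ gives

$$\langle\Lambda,q_Y\Lambda\rangle=(1-\mathrm{Tr}\,q_Y/k^2)\kappa+o_P(c).$$

Let $q^0$ be built from the independent $v_n^0$ in the same way. By the resolvent identity, $|\mathrm{Tr}\,q_Y-\mathrm{Tr}\,q^0|\le2m^2\max\|v_n-v_n^0\|_F=o_P(k^2)$. Removing one term changes $\mathrm{Tr}\,q^0$ by at most one, so its variance is $O(N)$ by the Efron-Stein inequality. Along a subsequence, $\mathrm{Tr}\,q_Y/k^2$ therefore converges in probability to a constant $\tau$.

Let $q^0_{(n)}$ omit the $n$th term, and put $a_n=(m^2/N)\langle v_n^0,q^0_{(n)}v_n^0\rangle$. The Sherman-Morrison formula gives $k^2-\mathrm{Tr}\,q^0=\sum a_n/(1+a_n)$. By (F3), $\mathbb Ea_n\le(\mathbb E\,\mathrm{Tr}\,q^0+1)/N$. Jensen's inequality now yields

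$$1-\tau\le\frac{\tau}{1+\tau/\gamma},$$

which forces $\tau>1/2$. This proves (12).

### Step 4: the synthesized sample

We claim that

$$\langle H_*+\Lambda,\ q_{Y'}(H_*+\Lambda)\rangle\ge(\tau-o_P(1))\kappa. \tag{13}$$

Condition on $\Omega$ and on eigenvalues of $T$ that satisfy (1) with deterministic error terms. Compare the true law of $(\widetilde R_0,\widetilde T,Y')$ with a reference law under which $\widetilde R_0\sim\mathcal W(N,I)$ is independent of $\widetilde T$, the sample $Y'$ being produced by the same rule. By Lemma 1, the likelihood ratio has second moment $|I-\Delta^2|^{-N}\le e^{Cm}$.

Under the reference law, given $(\widetilde R_0,Y')$, the quantities $H_*$, $E_Y$ and $q_{Y'}$ are fixed, while $\widetilde\Delta=U\Delta U^H$ with $U$ Haar. The function

$$h(U)=\big\|q_{Y'}^{1/2}(H_*+E_Y^HU\Delta U^HE_Y)\big\|_F$$

is $2\|\Delta\|$-Lipschitz. By (F3), $\mathbb Eh^2\ge(\mathrm{Tr}\,q_{Y'}-1)\|\Delta\|_F^2/(m^2-1)$.

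Fix $\varepsilon>0$. Since $\|\Delta\|=o(\sqrt c)$, (F2) shows that the event

$$\mathrm{Tr}\,q_{Y'}\ge(\tau-\varepsilon)k^2,\qquad h^2\le(\tau-2\varepsilon)\kappa$$

has reference probability at most $2e^{-\omega_Nm}$, with $\omega_N\to\infty$. By the Cauchy-Schwarz inequality, its true probability also tends to zero. By (8) and (12), $\mathrm{Tr}\,q_{Y'}/k^2\to\tau$ in probability, and (13) follows.

### Step 5: contradiction

Along a further subsequence, $Z_0(Y,e)/\kappa$ and $Z_0(Y',e)/\kappa$ converge in law to the same finite variable $Z_\infty$. By (9)–(13),

$$\frac{Z(Y)}\kappa=1-\tau+\frac{Z_0(Y,e)}\kappa+o_P(1),\qquad \frac{Z(Y')}\kappa\ge\tau+\frac{Z_0(Y',e)}\kappa-o_P(1).$$

The two left-hand sides have asymptotically the same law. So $1-\tau+Z_\infty$ stochastically dominates $\tau+Z_\infty$, which is impossible because $\tau>1/2$. ∎

## REFERENCES

[1] B. Ottersten, P. Stoica, and R. Roy, "Covariance matching estimation techniques for array signal processing applications," *Digital Signal Processing*, vol. 8, 1998.

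[2] E. Ollila, D. E. Tyler, V. Koivunen, and H. V. Poor, "Complex elliptically symmetric distributions: Survey, new results and applications," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, vol. 15, 1987.

[4] B. Mériaux, C. Ren, M. N. El Korso, A. Breloy, and P. Forster, "Robust-COMET for covariance estimation in convex structures: Algorithm and statistical properties," in *Proc. IEEE CAMSAP*, 2017.

[5] F. Pascal, P. Forster, J.-P. Ovarlez, and P. Larzabal, "Performance analysis of covariance matrix estimates in impulsive noise," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[6] I. Soloveychik and A. Wiesel, "Tyler's covariance matrix estimator in elliptical models with convex structure," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[7] Y. Sun, P. Babu, and D. P. Palomar, "Robust estimation of structured covariance matrix for heavy-tailed elliptical distributions," *IEEE Trans. Signal Process.*, vol. 64, 2016.

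[8] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, vol. 35, 1964.

[9] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed. Springer, 2000.

[10] L. Dümbgen, "On Tyler's M-functional of scatter in high dimension," *Ann. Inst. Statist. Math.*, vol. 50, 1998.

[11] T. Zhang, X. Cheng, and A. Singer, "Marčenko-Pastur law for Tyler's M-estimator," *J. Multivariate Anal.*, vol. 149, 2016.

[12] W. C. Franks and A. Moitra, "Rigorous guarantees for Tyler's M-estimator via quantum expansion," in *Proc. COLT*, 2020.

[13] L. C. Lau and A. Ramachandran, "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751, 2025.

[14] T. T. Cai and Z. Ma, "Optimal hypothesis testing for high dimensional covariance matrices," *Bernoulli*, vol. 19, 2013.

[15] A. Onatski, M. J. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, vol. 41, 2013.

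[16] B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, "On the statistical complexity of sample amplification," *Ann. Statist.*, vol. 52, 2024.

[17] D. A. S. Fraser, *The Structure of Inference*. Wiley, 1968.

[18] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[19] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[21] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.

[22] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
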